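# Change-point detection in a linear quantile model with an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count and locate multiple change-points in a linear quantile regression model whose deterministic design is arbitrary. The errors need no moments and may be dependent and heteroscedastic. The dimension $p$, the number of change-points and the jumps may all vary with the sample size $n$. The size of a change is measured by a truncated sum of squares determined by the design. A multiscale sign method finds the exact number of change-points once this size exceeds a multiple of $p+\log n$, and it locates them with an error of the same order. Lower bounds show that neither order can be reduced uniformly over designs. When the method supplies the weights of the adaptive fused quantile estimator of Ciuperca and Maciak, that estimator selects the right number of change-points and attains logarithm-free rates for the locations and the coefficients. This second result covers both regular designs and polynomial trends.

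## 1 Introduction

This paper concerns a linear quantile model whose coefficients change at an unknown number of unknown locations. Quantile methods remove moment conditions on the errors, but their change-point theory relies on strong conditions on the explanatory variables. We show that conditions on the design can be dispensed with, and we determine the price.

Our starting point is the adaptive fused quantile method of Ciuperca and Maciak [5]. Their main result, Theorem 4.1, locates the change-points within $n\delta_n$ observations, where $n\delta_n/\log n\to\infty$, provided that their number has been estimated correctly. The dimension and the number of changes are fixed, and the jumps are bounded above and below. The design is bounded, and its normalized Gram matrix must be uniformly positive definite on every interval. Taken literally, this forces $p=1$. Even when it is imposed only beyond a fixed interval length, it excludes the trend $x_i=(1,i/n)^\top$ used in their simulations.

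Other localization results also restrict the design. Qian and Su [19] study the least squares fused estimator under eigenvalue conditions. Oka and Qu [18] obtain sharp rates in quantile regression for finitely many well separated changes and non-degenerate moment matrices. Sparse quantile models with bounded or light-tailed covariates are treated in [16, 21]. Recently, Cho and Li [4] handled one change with i.i.d. covariates having $2+2\epsilon$ moments and errors having $1+\epsilon$ moments. Piecewise polynomial means are covered, up to logarithmic factors, by [13, 22].

Two further lines of work are closest to ours. Narrowest Significance Pursuit [11] controls false detections for any design when the errors are light-tailed or attracted to the Gaussian law. To our knowledge, it has no detection guarantee for a general design. The sign methods of [12, 14] need no moments, but they concern models without covariates.

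We obtain three results.

1. For every design, the change-points are counted exactly and located once each change has size at least a multiple of $p+\log n$ (Theorems 3.1–3.3).
2. The order $p+\log n$ is minimax over designs, both for counting and for locating (Theorem 3.4).
3. With new weights and tuning, the adaptive fused estimator finds the right number of change-points, which becomes a conclusion instead of a hypothesis (Theorems 4.1 and 4.2). In the setting of [5], with an error density bounded below near zero, its localization error is $O_{\mathbb P}(1)$. Trends, shrinking jumps and a diverging number of changes are also allowed.

Choosing the fewest change-points compatible with a multiscale test is the principle of [10, 14], and exact sign inference in regression is developed in [3, 9]. Our main tool is a complexity bound for clipped linear functions on an arbitrary design (Lemmas A.1, A.2 and A.4). The usual covering argument, as in [17], would multiply $p$ by a logarithm. Our proof borrows the sampling bound of [7], the barrier and determinant arguments of [1, 8], and the idea of [6] of sampling away from the large coordinates.

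Section 2 sets out the model. Section 3 treats arbitrary designs, and Section 4 treats the adaptive fused estimator. Section 5 evaluates the results for three designs. The proofs are in the appendix.

## 2 Model and assumptions

We write $[a,b)$ for the integers $i$ with $a\le i<b$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute, except in Sections 4 and 5 and the corresponding proofs. Let $\rho_\tau(s)=s(\tau-\mathbf 1\{s<0\})$ and $\psi(s)=\max(-1,\min(1,s))$. For a set $J$ of indexes and $u\in\mathbb R^p$, put

$$A_J=\sum_{i\in J}x_ix_i^\top,\qquad Q_J(u)=u^\top A_Ju,\qquad N_J(u)=\sum_{i\in J}\psi^2(x_i^\top u).$$

The function $N_J^{1/2}$ is subadditive, and $N_J(su)$ is nondecreasing in $s\ge0$.

The model is

$$Y_i=x_i^\top\beta_i^*+\varepsilon_i,\qquad i=1,\dots,n,$$

with deterministic $x_i\in\mathbb R^p$. The change-points are $t_1^*<\dots<t^*_{K^*}$, and we set $t_0^*=1$ and $t^*_{K^*+1}=n+1$. On the phase $I_k^*=[t^*_{k-1},t_k^*)$, of length $n_k$, we have $\beta_i^*=\phi_k^*$. The jumps are $\theta_k=\phi^*_{k+1}-\phi^*_k\ne0$, and $\Delta_k=\min(n_k,n_{k+1})$. Let $F_i(s)=\mathbb P[\varepsilon_i<s\mid\varepsilon_1,\dots,\varepsilon_{i-1}]$.

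**Assumptions:**

**(B1)** $F_i(0)=\tau$ almost surely for all $i$, where $\tau\in(0,1)$ is given.

**(B2)** There are $\sigma>0$ and $\kappa\in(0,1)$ such that, almost surely, $|F_i(s)-\tau|\ge\kappa|\psi(s/\sigma)|$ for all $i$ and $s$.

Neither $\sigma$ nor $\kappa$ has to be known. For i.i.d. errors, (B2) holds whenever the density is bounded below near zero. A random design is covered if (B1) and (B2) hold conditionally on the whole design.

With a general design, $\|\theta_k\|$ does not tell how visible a change is. We use instead the lack of fit of a single coefficient vector,

$$\mathcal D(a,b)=\inf_{\phi\in\mathbb R^p}\sum_{i\in[a,b)}\psi^2\big(x_i^\top(\phi-\beta_i^*)/\sigma\big).$$

For Gaussian or Cauchy errors of scale $\sigma$, each term has the order of a squared Hellinger distance. Fix a level $\alpha\in(0,1/2)$ and put

$$\ell=p+\log(n/\alpha),\qquad r=C_0\,\kappa^{-2}\ell,$$

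where $C_0$ is an absolute constant chosen in the appendix.

**(B3)** Either $K^*=0$, or there are integers $1=a_0<t_1^*<a_1<\dots<t^*_{K^*}<a_{K^*}=n+1$ such that $\mathcal D(a_{k-1},a_k)>2r$ for all $k$.

This assumption only excludes models close to one with fewer change-points. Indeed, scan from the left and close an interval as soon as its lack of fit exceeds $2r$. Each closed interval contains a change, so (B3) holds if $K^*$ intervals get closed. Otherwise the sample splits into at most $K^*$ intervals, each with $\mathcal D\le2r+1$.

Observations with $x_i^\top\theta_k=0$ have the same law on both sides of the change. We therefore measure the error of a location $t$ between $a_{k-1}$ and $a_k$ by

$$\Lambda_k(t)=\mathcal D(a_{k-1},t)+\mathcal D(t,a_k).$$

This is the lack of fit caused by placing the change at $t$. It vanishes at $t_k^*$ and is nondecreasing as $t$ moves away from $t_k^*$. Section 5 converts it into a number of observations.

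## 3 Change-point detection by the clipped sign method

For an interval $J$ and $\phi\in\mathbb R^p$, define

$$T_J(\phi)=\sup_{u\in\mathbb R^p}\frac{\sum_{i\in J}\psi(x_i^\top u)\big(\tau-\mathbf 1\{Y_i<x_i^\top\phi\}\big)}{\sqrt{p+N_J(u)}}.\tag{1}$$

Clipping prevents a few observations of high leverage from dominating the sum.

Replace the indicators in (1) by i.i.d. Bernoulli$(\tau)$ variables and take the maximum over all intervals $J$. Let $q$ be the larger of $1$ and the $(1-\alpha)$-quantile of this maximum. It depends only on the design, $\tau$ and $\alpha$.

Call a sequence $(\beta_1,\dots,\beta_n)$ *admissible* if $T_J(\phi)\le q$ whenever $\beta_i=\phi$ throughout an interval $J$. Such sequences exist, because $T_J\le1$ when $|J|=1$. Let $\check\beta$ be any admissible sequence with the fewest change-points. Denote their number by $\check K$, their locations by $\check t_k$, and the phases and their coefficients by $\check I_k$ and $\check\phi_k$.

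Our main result gives the number and the locations of the change-points.

**Theorem 3.1.** *Under (B1)–(B3), for every design and all $n$, $p$ and $K^*$, the following holds with probability at least $1-2\alpha$: $\check K=K^*$ and, for all $k$,*

$$a_{k-1}<\check t_k<a_k,\qquad\Lambda_k(\check t_k)\le2r=2C_0\,\kappa^{-2}\big(p+\log(n/\alpha)\big).$$

The coefficients are controlled without (B3).

**Theorem 3.2.** *Under (B1) and (B2), for every design, with probability at least $1-2\alpha$,*

$$N_{\check I_j\cap I_k^*}\big((\check\phi_j-\phi_k^*)/\sigma\big)\le r\quad\text{for all }j,k,\tag{2}$$

*and $\sum_{i=1}^n\psi^2\big(x_i^\top(\check\beta_i-\beta_i^*)/\sigma\big)\le(2K^*+1)r$.*

Overestimation is controlled by the quantile condition alone.

**Theorem 3.3.** *Under (B1), for every design, $\mathbb P[\check K>K^*]\le\alpha$.*

The next theorem shows that both occurrences of $p+\log n$ in Theorem 3.1, in the assumption and in the conclusion, are necessary. Let $\mathcal M$ be the class of models with $\tau=1/2$ and independent errors satisfying (B1) and (B2) with $\sigma=1$ and $\kappa=1/10$.

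**Theorem 3.4.** *For all large $n$ and $3\le p\le n/4$, there is a bounded design with an intercept for which the following holds.*

*(i) Every estimator of $K^*$ is wrong with probability at least $1/3$ in some model of $\mathcal M$ that has either $K^*=0$, or $K^*=1$ and $\mathcal D(1,n+1)\ge c(p+\log n)$.*

*(ii) Every estimator $\hat t$ satisfies $\mathbb P[\Lambda_1(\hat t)\ge c(p+\log n)]\ge1/3$ in some model of $\mathcal M$ with $K^*=1$ and $\mathcal D(1,n+1)\ge n/10$.*

**Remark 3.1.** For i.i.d. Gaussian covariates and errors, one change can be detected at a size of order $\sqrt{p\log\log n}$ in the dense regime; see [4]. Theorem 3.1 does not improve on such results for special designs. Theorem 3.4 shows that they do not extend to the present generality.

**Remark 3.2.** The residual signs take $n^{O(p)}$ values as $\phi$ varies, and the hyperplanes $x_i^\top u=\pm1$ form $n^{O(p)}$ cells. On each cell, the numerator of (1) minus $q$ times its denominator is concave in $u$. Extending each phase as far as possible therefore gives $\check\beta$ after $n^{O(p)}$ convex programs. This number is polynomial for fixed $p$. We do not claim an efficient algorithm for growing $p$.

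## 4 Adaptive fused quantile method

We now use $\check\beta$ to weight the fused penalty, and we remove the logarithm under conditions on the design. By Theorem 3.4(ii), some such conditions are needed. In this section $n\to\infty$, $K^*\ge1$ and $\alpha=1/n$, while $p$, $\sigma$ and $\kappa$ are fixed.

We begin with a local relocation step of a familiar kind; see, for instance, [20]. Let $\check\Delta_k=\min(|\check I_k|,|\check I_{k+1}|)$, and let $\tilde t_k$ minimize

$$\sum_{i<t}\big\{\rho_\tau(Y_i-x_i^\top\check\phi_k)-\rho_\tau(Y_i-x_i^\top\check\phi_{k+1})\big\}\quad\text{over }|t-\check t_k|\le\check\Delta_k/8.$$

Put $\tilde\theta_i=\check\phi_{k+1}-\check\phi_k$ if $i=\tilde t_k$, and $\tilde\theta_i=0$ otherwise. Let $\hat\beta$ be any minimizer of the criterion of [5] with these preliminary jumps:

$$S(\beta)=\sum_{i=1}^n\rho_\tau(Y_i-x_i^\top\beta_i)+n\lambda_n\sum_{i=2}^n\omega_i\|\beta_i-\beta_{i-1}\|,\qquad\omega_i=\max(\|\tilde\theta_i\|_\infty,d_n)^{-\gamma}.$$

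Here $\gamma>0$ is fixed and $d_n>0$. Write $\hat{\mathcal A}_n=\{\hat t_1<\hat t_2<\cdots\}$ for the change-points of $\hat\beta$, and $\hat\phi_k$ for its successive values.

Let $I_k^+$ be the set of indexes within distance $n_k/4$ of $I_k^*$. Define

$$B_k(t)=\big[\min(t,t_k^*),\max(t,t_k^*)\big),\qquad V_k(t)=Q_{B_k(t)}(\theta_k).$$

With $w_k=\lfloor\Delta_k/12\rfloor$, let $\eta_k=\{V_k(t_k^*+w_k)/w_k\}^{1/2}$ be the root mean square jump.

**(B4)** We have $\|x_i\|\le1$, $\|\theta_k\|\le C$ and $\min_kn_k/\log n\to\infty$. The $F_i$ are Lipschitz with a fixed constant $L$.

**(B5)** There is a fixed $M$ such that, for every interval $J\subset I_k^*$ with $|J|\ge n_k/4$, the matrix $A_J$ is invertible and $\max_{i\in I_k^+}x_i^\top A_J^{-1}x_i\le M/n_k$.

**(B6)** There is a sequence $\epsilon_n\to0$ such that $|t-t_k^*|\,(\log n)/\Delta_k\le\epsilon_n\{1+V_k(t)\}$ for all $k$ and $|t-t_k^*|\le\Delta_k/4$.

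**(B7)** We have $d_n^\gamma<\lambda_n$ and $n\lambda_n=O(\mu^{1/2}\min_k\eta_k^\gamma)$, where $\mu$ is the smallest eigenvalue of the matrices in (B5).

Assumption (B5) bounds leverages, and only on intervals comparable to a whole phase. Assumption (B6) says that a jump is larger than the error of the preliminary fit. The tuning in (B7) differs from that of [5]: it penalizes jumps away from the $\tilde t_k$ heavily enough to exclude them.

**Theorem 4.1.** *Under (B1), (B2) and (B4)–(B7), there are events $\Omega_n$ with $\mathbb P[\Omega_n]\ge1-C/n$ on which $|\hat{\mathcal A}_n|=K^*$. For large $n$, all $k$ and $0\le z\le2\log n$,*

$$\mathbb P\big[\Omega_n\cap\{V_k(\hat t_k)>C(1+z)\}\big]\le e^{-z}.$$

**Theorem 4.2.** *Under the same assumptions, for large $n$, all $k$ and $0\le z\le2\log n$,*

$$\mathbb P\big[\Omega_n\cap\{Q_{I_k^*}(\hat\phi_k-\phi_k^*)>C(1+z)\}\big]\le e^{-z}.$$

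Thus each error is $O_{\mathbb P}(1)$, and the largest is $O_{\mathbb P}(\log(K^*+1))$.

**Remark 4.1.** With standard Gaussian errors, moving $t_k^*$ to $t$ costs a Kullback–Leibler divergence of $V_k(t)/2$. Locations with bounded $V_k(t)$ therefore cannot be consistently distinguished. In particular, the statement $\hat{\mathcal A}_n=\mathcal A^*$ in Corollary 4.1 of [5] has to be read as a statement about the number of change-points.

## 5 Regression examples

**Regular designs.** Assume (B1), (B2) and (B4). Suppose that $A_J\succeq c_0|J|\,\mathrm{Id}$ for all intervals with $|J|\ge n_0$, where $c_0>0$ and $n_0$ are fixed. Then (B5) holds, $\eta_k\asymp\|\theta_k\|$, $\mu\asymp\min_kn_k$, and

$$|t-t_k^*|\le n_0+V_k(t)/(c_0\|\theta_k\|^2).$$

Hence (B6) holds if $\min_k\Delta_k\|\theta_k\|^2/\log n\to\infty$. Condition (B7) is then met, for example, by $\lambda_n=n^{-1-\gamma/2}$ and $d_n^\gamma=\lambda_n/2$. We obtain

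$$\mathbb P[|\hat{\mathcal A}_n|=K^*]\to1,\qquad|\hat t_k-t_k^*|=O_{\mathbb P}(\|\theta_k\|^{-2}),\qquad\|\hat\phi_k-\phi_k^*\|=O_{\mathbb P}(n_k^{-1/2}).$$

This includes the designs and signals of [5]. Unlike the rate in their Theorem 4.2, the coefficient rate has no penalty term and depends on the length of the phase itself, not on that of the shortest phase.

**Polynomial trends.** Let $x_i=p^{-1/2}(1,i/n,\dots,(i/n)^{p-1})^\top$, with errors as above. Take fixed coefficients and $t_k^*=\lceil ns_k\rceil$ for fixed $0<s_1<\dots<s_{K^*}<1$. Assumption (B5) follows by rescaling $J$ to $[0,1]$ and using the equivalence of norms on polynomials of degree less than $p$.

Suppose that the difference of the two polynomials adjacent to $s_k$ vanishes there to order $\nu\ge0$. Then

$$1+V_k(t)\ge c\,|t-t_k^*|^{2\nu+1}/n^{2\nu},$$

so $|t-t_k^*|\le Cn^{2\nu/(2\nu+1)}\{1+V_k(t)\}$ and (B6) holds. Under (B7),

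$$|\hat t_k-t_k^*|=O_{\mathbb P}\big(n^{2\nu/(2\nu+1)}\big).$$

These are the orders of [13, 22], here without logarithmic factors or moment conditions. The simulation model of [5] has $\nu=0$.

**A factor with many levels.** Let each $x_i$ be a coordinate vector of $\mathbb R^p$. Suppose that, within $[a_{k-1},a_k)$, level $l$ occurs $n_l^-$ times before the change and $n_l^+$ times after it. Minimizing level by level shows that $\mathcal D(a_{k-1},a_k)$ lies between $W/2$ and $W$, where

$$W=\sum_{l=1}^p\min(n_l^-,n_l^+)\,\psi^2(\theta_{k,l}/\sigma).$$

Let $p\ge\log(n/\alpha)$, and let a fixed fraction of the levels shift by at least $\sigma$. Theorem 3.1 then needs only a bounded number of observations of each such level on each side. Other levels may be absent, so the Gram matrices of the phases may be singular.

## Appendix A. Proofs

### A.1 Auxiliary lemmas and their proofs

Let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of everything else. For a bounded $\mathcal V\subset\mathbb R^n$, put $Z(\mathcal V)=\sup_{v\in\mathcal V}\sum_i\xi_iv_i$. We use three standard facts, from Chapters 11, 13 and 6 of [2] respectively.

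* **(F1)** Applying $\psi$ to every coordinate of the elements of $\mathcal V$ does not increase $\mathbb EZ(\mathcal V)$.
* **(F2)** If $\mathcal V$ consists of the indicators of a family of subsets of $H$ with VC dimension at most $d\ge1$, then $\mathbb EZ(\mathcal V)\le C\sqrt{d|H|}$.
* **(F3)** If $\|v\|^2\le m$ on $\mathcal V$, then $\log\mathbb Ee^{\lambda Z(\mathcal V)}\le\lambda\mathbb EZ(\mathcal V)+C\lambda^2m$ for $\lambda\ge0$.

A *$\pi$-sample* of a set contains each element independently with probability $\pi$. The first lemma shows that a sample dominates the whole design once a few rows have been deleted.

**Lemma A.1.** *Let $R_1,R_2$ be independent $\pi$-samples of an index set $T$, with $0<\pi\le1/2$. There is a set $H\subset T$, determined by $R_1$ and $R_2$, such that*

$$\mathbb E|H|\le3p/\pi\qquad\text{and}\qquad\pi A_{T\setminus H}\preceq2(A_{R_1}+A_{R_2}).$$

**Proof of Lemma A.1.** Let $h_i(R)=\sup\{(x_i^\top u)^2:Q_R(u)\le1\}$. This equals $x_i^\top A_R^+x_i$ if $x_i$ lies in the range of $A_R$, where $A_R^+$ is the pseudo-inverse, and it is infinite otherwise. In particular, $\sum_{i\in R}h_i(R)\le p$.

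Choosing $u$ with $Q_R(u)\le1$ and $(x_i^\top u)^2=\min(1,h_i(R))$ shows that $\min(1,h_i(R))\le2h_i(R\cup\{i\})$. The set $R_1\cup\{i\}$ is independent of the event $\{i\in R_1\}$. Hence

$$\mathbb E\sum_{i\in T}\min(1,h_i(R_1))\le\frac2\pi\,\mathbb E\sum_{i\in R_1}h_i(R_1)\le\frac{2p}\pi.\tag{3}$$

Condition on $R_1$. Put $H_1=\{i\in T:h_i(R_1)>1\}$ and $G=T\setminus H_1$. The rows indexed by $G$ lie in the range of $A_{R_1}$, and we work in that space. If it is $\{0\}$, take $H_2=\emptyset$ below.

Start from $B=B_0=A_{R_1}$ and visit the indexes $i\in G$ in order. Write $y=x_i^\top B^{-1}x_i$ and $b_i=\mathbf 1\{i\in R_2\}$.

* If $y>1$, put $i$ into a set $H_2$ and add $b_ix_ix_i^\top$ to $B$.
* If $y\le1$, add $(b_i-\pi/2)x_ix_i^\top$ to $B$.

The matrix $B$ stays positive definite. In the first case, the conditional mean increment of $\log\det B$ is at least $\pi\log2$. In the second case it equals

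$$f(y)=\pi\log\{1+(1-\pi/2)y\}+(1-\pi)\log(1-\pi y/2).$$

The function $f$ is concave, $f(0)=0$, and $f(1)\ge\pi\log(7/4)-\pi/2>0$. So $f\ge0$ on $[0,1]$.

The final matrix satisfies $B\preceq B_0+A_{R_2\cap G}$, which gives $\log\det B-\log\det B_0\le\operatorname{tr}(B_0^{-1}A_{R_2\cap G})$. Taking expectations over $R_2$,

$$\pi\log2\;\mathbb E\big[|H_2|\,\big|\,R_1\big]\le\pi\sum_{i\in G}h_i(R_1).$$

For $H=H_1\cup H_2$, inequality (3) now yields $\mathbb E|H|\le2p/(\pi\log2)\le3p/\pi$. The final matrix equals $A_{R_1}+A_{R_2\cap G}-(\pi/2)A_{T\setminus H}$, and its positivity gives the second claim. ∎

**Lemma A.2.** *Let $I$ be an index set and $m\ge p$. There is a random set $H\subset I$ with $|H|\le25m$ such that, for every $u$ with $N_I(u)\le m$,*

$$\mathbb P[Q_{I\setminus H}(u)\le16m]\ge e^{-2p}/2.$$

**Proof of Lemma A.2.** Let $\pi=p/(2m)$, and draw independent $\pi$-samples $R_1,R_2$ of $I$. Call a set $H$ *suitable* if $|H|\le25m$ and $\pi A_{I\setminus H}\preceq2(A_{R_1}+A_{R_2})$. Choose the first suitable set in a fixed ordering, or the empty set if there is none. This choice does not involve $u$.

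Fix $u$, and let $U=\{i\in I:|x_i^\top u|>1\}$ and $T=I\setminus U$. Then $|U|\le m$ and $Q_T(u)\le m$. Both samples avoid $U$ with probability at least $(1-\pi)^{2m}\ge e^{-4\pi m}=e^{-2p}$.

Given this event, they are independent $\pi$-samples of $T$. Let $H'$ be the set from Lemma A.1. By Markov's inequality, with conditional probability at least $1/2$ we have both

$$|H'|\le24m\qquad\text{and}\qquad Q_{R_1}(u)+Q_{R_2}(u)\le8\pi m.$$

In that case $U\cup H'$ is suitable. The chosen set $H$ is therefore suitable as well, and $Q_{I\setminus H}(u)\le16m$. ∎

In the next two lemmas, $g_i(s)=g_i(s,\varepsilon_i)$ is $1$-Lipschitz in $s$ with $g_i(0)=0$, and $\bar g_i(s)=\mathbb E[g_i(s)\mid\varepsilon_1,\dots,\varepsilon_{i-1}]$. The first is the symmetrization and contraction argument of [15], applied to one observation at a time.

**Lemma A.3.** *For a bounded deterministic set $\mathcal V$ and $\lambda>0$,*

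$$\mathbb E\exp\Big(\lambda\sup_{v\in\mathcal V}\sum_i(g_i-\bar g_i)(v_i)\Big)\le\mathbb Ee^{2\lambda Z(\mathcal V)}.$$

**Proof of Lemma A.3.** Let $a,b$ be bounded functions on $\mathcal V$, and let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Put $P_\pm=\sup e^{b\pm a}$ and $a_*=\frac12\log(P_+/P_-)$. Then $e^b\le\sqrt{P_+P_-}\,e^{-|a-a_*|}$, so $e^{b\pm\varphi(a)}\le\sqrt{P_+P_-}\,e^{\pm\varphi(a_*)}$. For a uniform sign $\xi$, this gives

$$\mathbb E\sup e^{b+\xi\varphi(a)}\le\sqrt{P_+P_-}\cosh a_*=\mathbb E\sup e^{b+\xi a}.\tag{4}$$

We replace $(g_i-\bar g_i)(v_i)$ by $2\xi_iv_i$ for $i=n,n-1,\dots,1$. At step $i$, condition on $\varepsilon_1,\dots,\varepsilon_{i-1}$ and $\xi_{i+1},\dots,\xi_n$. The other terms of the exponent then form a fixed function $b(v)$.

Let $\varepsilon_i'$ be a conditionally independent copy of $\varepsilon_i$. By Jensen's inequality, replacing $\bar g_i(v_i)$ by $g_i(v_i,\varepsilon_i')$ does not decrease the expectation. By symmetry, the difference $g_i(v_i,\varepsilon_i)-g_i(v_i,\varepsilon_i')$ may be multiplied by $\xi_i$. Given $\varepsilon_i$ and $\varepsilon_i'$, inequality (4) with $a=2\lambda v_i$ completes the step. ∎

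**Lemma A.4.** *Let $I$ be an interval, and let $\mathcal V$ be one of the following sets:*

*(i) the vectors $(\psi(x_i^\top u)\mathbf 1\{i\in I\})_i$ with $N_I(u)\le m$, where $m\ge p$;*

*(ii) the vectors $(x_i^\top u\,\mathbf 1\{i\in J\})_i$ with $Q_I(u)\le m$ and $J$ a subinterval of $I$, where $m>0$.*

*Then, for all $z\ge0$,*

$$\mathbb P\Big[\sup_{v\in\mathcal V}\Big|\sum_i(g_i-\bar g_i)(v_i)\Big|>C\sqrt{m(p+z)}\Big]\le e^{-z}.$$

**Proof of Lemma A.4.** It suffices to prove

$$\log\mathbb Ee^{\lambda Z(\mathcal V)}\le C(p+\lambda^2m),\qquad\lambda\ge0.\tag{5}$$

The claim then follows from Lemma A.3 for $g_i$ and for $-g_i$, and Markov's inequality with $\lambda=\sqrt{(p+z)/m}$.

In case (ii), put $y_i=(A_I^+)^{1/2}x_i$, so that $\sum_{i\in I}\|y_i\|^2\le p$. We have

$$Z(\mathcal V)\le2\sqrt m\,\max_t\Big\|\sum_{i\in I,\,i\le t}\xi_iy_i\Big\|.$$

Doob's inequality gives $\mathbb EZ(\mathcal V)\le4\sqrt{pm}$, and (F3) gives (5).

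In case (i), fix $H\subset I$ with $|H|\le25m$. Let $Z_H$ be the supremum defining $Z(\mathcal V)$, restricted to those $u$ with $Q_{I\setminus H}(u)\le16m$. By (F1) and the Cauchy–Schwarz inequality, the indexes in $I\setminus H$ contribute at most $4\sqrt{pm}$ to $\mathbb EZ_H$.

For the indexes in $H$, write $\psi(s)=\int_{-1}^1\mathbf 1\{s>y\}\,dy-1$. Half-spaces have VC dimension $p+1$, so (F2) bounds their contribution by $C\sqrt{pm}$. By (F3), $Z_H$ satisfies (5).

Now let $H$ be the random set of Lemma A.2, independent of the signs. For every $u$ with $N_I(u)\le m$ and every value of the signs,

$$\exp\Big(\lambda\sum_{i\in I}\xi_i\psi(x_i^\top u)\Big)\le2e^{2p}\,\mathbb E_He^{\lambda Z_H}.$$

Take the supremum over $u$ and then the expectation over the signs. This proves (5). ∎

### A.2 Proofs of the theorems

**Proof of Theorems 3.1–3.3.** Under (B1), the variables $\mathbf 1\{\varepsilon_i<0\}$ are i.i.d. Bernoulli$(\tau)$. The true sequence is therefore admissible with probability at least $1-\alpha$, and in that case $\check K\le K^*$. This proves Theorem 3.3.

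Apply Lemma A.4(i) with $z=\log(n^3/\alpha)$ to all intervals and all integers $m$ from $p$ to $\max(p,n)$. For given $J$ and $u$, use $m=\max(p,\lceil N_J(u)\rceil)\le p+N_J(u)$. There is thus an absolute $C_1\ge1$ such that, for any fixed family $(g_i)$, with probability at least $1-\alpha$,

$$\Big|\sum_{i\in J}(g_i-\bar g_i)(\psi(x_i^\top u))\Big|\le C_1\sqrt{\ell\,(p+N_J(u))}\quad\text{for all }J,u.\tag{6}$$

The choice $g_i(s)=s(\tau-\mathbf 1\{\varepsilon_i<0\})$ has $\bar g_i=0$ and shows that $q\le C_1\sqrt\ell$.

Next choose

$$g_i(s)=\rho_\tau(\varepsilon_i/\sigma-s)-\rho_\tau(\varepsilon_i/\sigma)=\int_0^s\big(\mathbf 1\{\varepsilon_i/\sigma<y\}-\tau\big)\,dy.$$

By (B1) and (B2), $\bar g_i(s)\ge\kappa s^2/2$ for $|s|\le1$. The integrand is nondecreasing and $\psi(s)$ lies between $0$ and $s$, so

$$g_i(\psi(s))\le\psi(s)\big(\mathbf 1\{\varepsilon_i/\sigma<s\}-\tau\big).\tag{7}$$

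Let $\Omega$ be the event that (6) holds for this family and that the true sequence is admissible. It has probability at least $1-2\alpha$, and we work on it.

Suppose that $J=\check I_j\cap I_k^*$ is nonempty. Put $u=(\check\phi_j-\phi_k^*)/\sigma$ and $N=N_J(u)$. Evaluating (1) at $-u$ and using (7) and (6),

$$q\sqrt{p+N}\ge\sum_{i\in J}g_i(\psi(x_i^\top u))\ge\kappa N/2-C_1\sqrt{\ell(p+N)}.$$

Hence $\kappa N\le4C_1\sqrt{\ell(p+N)}$, so either $N\le p$ or $N\le32C_1^2\ell/\kappa^2$. This proves (2) with $C_0=32C_1^2$. At most $\check K+K^*+1\le2K^*+1$ of the intersections are nonempty, and Theorem 3.2 follows.

By (2), we have $\mathcal D(a,b)\le2r$ whenever $\check\beta$ is constant on $[a,b)$ and this interval meets at most two true phases. Under (B3), there is therefore an estimated change-point strictly between $a_{k-1}$ and $a_k$ for each $k$. Since $\check K\le K^*$, there is exactly one for each $k$, and there are no others.

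So $\check\beta$ is constant on $[a_{k-1},\check t_k)$ and on $[\check t_k,a_k)$. One of these intervals lies in a single true phase and has $\mathcal D=0$. The other has $\mathcal D\le2r$. This proves Theorem 3.1. ∎

**Proof of Theorem 3.4.** Let $e_1,\dots,e_p$ be the coordinate vectors and $h=\lfloor n/4\rfloor$. The first $h$ and the last $h$ rows equal $e_1+e_p$. Between them we place, from left to right, disjoint intervals $G_1,\dots,G_D$. Each consists of two halves of length $m$ that carry the same list of rows. All remaining rows equal $e_1$.

A model of *type $j$* has one change, at the centre of $G_j$, and $|x_i^\top\theta_1|=1$ on $G_j$. Its last coefficient changes from $0$ to $a$, with $a=0$ for (i) and $a=1$ for (ii).

Since $\psi^2(s)+\psi^2(s\pm1)\ge1/2$, pairing equal rows shows that the lack of fit on $G_j$ is at least $m/2$. When $a=1$, the same argument for the outer rows gives $\mathcal D(1,n+1)\ge h/2\ge n/10$.

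The events $E_j=\{\hat t-1\in G_j,\ \hat t\in G_j\}$ are disjoint. In a model of type $j$, we have $\Lambda_1(\hat t)\ge m/2$ outside $E_j$. In both cases below, $m\ge c(p+\log n)$.

*Case $p\le\log n$.* Take $m=\lfloor\frac12\log n\rfloor$, $D=\lfloor n/(4m)\rfloor$, and $x_i=e_1+n^{j-D}e_2$ on $G_j$. Let $P_j$ be the model of type $j$ with $\phi_1^*=n^{D-j}e_2$, $\phi_2^*=ae_p$ and standard Gaussian errors.

The mean vector $v_j$ of its middle $n-2h$ observations equals $1$ on the first half of $G_j$, lies in $[0,1/n]$ before it, and vanishes after it. So $\|v_j\|^2\le m+1$, and $v_j^\top v_l\le(m+1)/n$ for $j\ne l$.

Let $P_0$ be the law obtained by setting the middle means to zero, and let $L_j=dP_j/dP_0$. Since $\mathbb E_0L_jL_l=\exp(v_j^\top v_l)$,

$$\chi^2\Big(D^{-1}\sum_jP_j,\,P_0\Big)\le e^{m+1}/D+e^{(m+1)/n}-1\to0.$$

For $a=0$, the law $P_0$ is a model without change, and (i) follows. For (ii), the Cauchy–Schwarz inequality gives

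$$D^{-1}\sum_jP_j(E_j)\le D^{-1}\sum_j\sqrt{e^{m+1}P_0(E_j)}\le\sqrt{e^{m+1}/D}\to0.$$

*Case $p>\log n$.* Take $D=2$ and $m=\lfloor(p-2)/2\rfloor$. Each half of $G_j$ has the rows $e_1+e_{1+(j-1)m+l}$ for $l=1,\dots,m$. For $\zeta\in\{-1,1\}^m$, the model of type $j$ has

$$\phi_1^*=0,\qquad\phi_2^*=ae_p+\sum_l\zeta_le_{1+(j-1)m+l}.$$

Its errors have the law $\frac12N(-1,1)+\frac12N(1,1)$ on the second half of $G_{3-j}$, and the law $N(0,1)$ elsewhere. Both densities are symmetric and exceed $1/10$ on $[-1,1]$, so these models belong to $\mathcal M$.

Averaging over uniform $\zeta$ gives the same law $\bar P$ for both types. For $a=0$, this is also the law of a model in $\mathcal M$ without change, which proves (i). For $a=1$, one of $\bar P(E_1)$ and $\bar P(E_2)$ is at most $1/2$, which proves (ii). ∎

**Proof of Theorems 4.1 and 4.2.** Here $r\le C\log n$, and the event $\Omega$ above has probability at least $1-2/n$. We take $n$ large. All bounds are uniform in $k$.

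*Step 1: the preliminary estimator.* Let $J\subset I_k^*$ be an interval with $|J|\ge n_k/4$. By (B5),

$$\max_{i\in I_k^+}(x_i^\top u)^2\le MQ_J(u)/n_k.\tag{8}$$

We claim that

$$N_J(u/\sigma)\le3r\quad\Longrightarrow\quad\max_{i\in I_k^+}(x_i^\top u)^2\le C(\log n)/n_k.\tag{9}$$

If $Q_J(u/\sigma)>3r$, shrink $u$ until $3r<Q_J(u/\sigma)\le n_k/M$. By (8), no term is then clipped, so $N_J(u/\sigma)>3r$. This contradicts the monotonicity of $N_J$ along rays. Thus $Q_J(u/\sigma)\le3r$, and (8) gives (9).

Assumption (B6) at $t=t_k^*\pm w_k$ gives

$$V_k(t_k^*\pm w_k)/\log n\to\infty,\qquad\text{and hence}\qquad\eta_k^2\Delta_k/\log n\to\infty.\tag{10}$$

Take $a_k=t_k^*+\lfloor n_{k+1}/2\rfloor$ for $1\le k<K^*$. Suppose that $\mathcal D(t_k^*-w_k,a_k)\le2r$, and choose $\phi$ for which the sum defining it is at most $3r$. Let $B=[t_k^*-w_k,t_k^*)$.

Then $N_B((\phi-\phi_k^*)/\sigma)\le3r$. Also, (9) on $[t_k^*,a_k)$ gives $N_B((\phi-\phi_{k+1}^*)/\sigma)\le C\log n$. By subadditivity, $N_B(\theta_k/\sigma)\le C\log n$. Since $x_i^\top\theta_k$ is bounded, $V_k(t_k^*-w_k)\le C\log n$, contradicting (10).

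Therefore $\mathcal D(t_k^*-w_k,a_k)>2r$, and symmetrically $\mathcal D(a_{k-1},t_k^*+w_k)>2r$. So (B3) holds. On $\Omega$, Theorem 3.1 gives $\check K=K^*$ and $|\check t_k-t_k^*|<w_k$. From (2) and (9) we then obtain

$$\max_{i\in I_k^+}\{x_i^\top(\check\phi_k-\phi_k^*)\}^2\le C(\log n)/n_k.\tag{11}$$

Moreover, $5/6\le\check\Delta_k/\Delta_k\le7/6$. The search range for $\tilde t_k$ therefore contains $t_k^*$ and lies within distance $\Delta_k/4$ of it.

*Step 2: the relocated change-points.* Put $u=\check\phi_k-\phi_k^*$ and $u'=\check\phi_{k+1}-\phi^*_{k+1}$. On $\Omega$, (11) and (B6) give

$$Q_{B_k(t)}(u)+Q_{B_k(t)}(u')\le C\epsilon_n\{1+V_k(t)\},\qquad|t-t_k^*|\le\Delta_k/4.\tag{12}$$

Let $g_i(s)=\rho_\tau(\varepsilon_i-s)-\rho_\tau(\varepsilon_i)$. On the bounded range of arguments used below, (B2) and (B4) give $cs^2\le\bar g_i(s)\le Ls^2/2$.

Fix $y\ge1$, and suppose that $\Omega$ occurs, $\tilde t_k>t_k^*$ and $y<V_k(\tilde t_k)\le2y$. Comparing $\tilde t_k$ with $t_k^*$ gives

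$$\sum_{i\in B_k(\tilde t_k)}\big\{g_i(x_i^\top(u-\theta_k))-g_i(x_i^\top u')\big\}\le0.$$

By (12), the same sum with $\bar g_i$ in place of $g_i$ is at least $cy/2-C\epsilon_ny\ge cy/4$.

Let $t'$ be the largest $t\le t_k^*+\Delta_k/4$ with $V_k(t)\le2y$. It is deterministic, and $B_k(\tilde t_k)\subset B_k(t')$. By (12), both $Q_{B_k(t')}(u-\theta_k)$ and $Q_{B_k(t')}(u')$ are at most $5y$.

The supremum in Lemma A.4(ii), with $I=B_k(t')$ and $m=5y$, is therefore at least $cy/8$. This has probability at most $e^{p-c'y}$ for some $c'>0$. The case $\tilde t_k<t_k^*$ is symmetric. Summing over $y=2^jC(1+z)$, $j\ge0$, with $C$ large, gives

$$\mathbb P\big[\Omega\cap\{V_k(\tilde t_k)>C(1+z)\}\big]\le e^{-z},\qquad z\ge0.\tag{13}$$

*Step 3: the jumps of $\hat\beta$.* A minimizer exists because $S$ is continuous and, by (B5), coercive. Suppose that it has a jump $\vartheta\ne0$ at an index $j$ other than the $\tilde t_k$. Subtract $\vartheta$ from all $\hat\beta_i$ with $i\ge j$. The loss rises by at most $n\|\vartheta\|$, while the penalty falls by $n\lambda_nd_n^{-\gamma}\|\vartheta\|>n\|\vartheta\|$. This contradicts minimality.

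So $\hat\beta$ is constant on each $\tilde I_k=[\tilde t_{k-1},\tilde t_k)$, where $\tilde t_0=1$ and $\tilde t_{K^*+1}=n+1$. Call its value there $\bar\phi_k$.

On $\Omega$, taking the root mean square of $x_i^\top(\check\phi_{k+1}-\check\phi_k)$ over $[t_k^*,t_k^*+w_k)$ and using (10) and (11) gives

$$\|\check\phi_{k+1}-\check\phi_k\|\ge\eta_k-C\sqrt{(\log n)/\Delta_k}\ge\eta_k/2.\tag{14}$$

By (B7), it follows that $n\lambda_n\omega_{\tilde t_k}\le C\sqrt\mu$.

*Step 4: the coefficients.* Let $J$ consist of the indexes $i$ with $t^*_{k-1}+n_k/4\le i<t_k^*-n_k/4$. Then $|J|\ge n_k/4$, and on $\Omega$ we have $J\subset\tilde I_k\subset I_k^+$.

Fix $0\le z\le2\log n$ and let $y=C'(1+z)$, with $C'$ chosen below. For large $n$, $y\le n_k/M$. If $Q_J(u)=y$, then (8) gives $|x_i^\top u|\le1$ on $I_k^+$ and $Q_{I_k^+}(u)\le2My$.

Put $b_i=x_i^\top(\beta_i^*-\phi_k^*)$ and $g_i(s)=\rho_\tau(\varepsilon_i+b_i-s)-\rho_\tau(\varepsilon_i+b_i)$. By convexity,

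$$\bar g_i(s)\ge s\{F_i(-b_i)-\tau\}\ge-L|b_is|.$$

For $i\in J$ and $|s|\le1$, we also have $\bar g_i(s)\ge cs^2$. On $\Omega$,

$$\sum_{i\in\tilde I_k}b_i^2\le V_{k-1}(\tilde t_{k-1})+V_k(\tilde t_k),\qquad\text{with }V_0=V_{K^*+1}=0.$$

Apply (13) to both terms, and apply Lemma A.4(ii) with $I=I_k^+$ and $m=2My$, each time with $z+2$ in place of $z$. On $\Omega$, outside an event of probability at most $e^{-z}$, the Cauchy–Schwarz inequality gives

$$\sum_{i\in\tilde I_k}g_i(x_i^\top u)\ge cy-C\sqrt{y(1+z)}\qquad\text{whenever }Q_J(u)=y.$$

Regard $S$ as a function of the value on $\tilde I_k$, with the other values held at those of $\hat\beta$. This function is convex and is minimized at $\bar\phi_k$. Between $\phi_k^*$ and $\phi_k^*+u$, its penalty changes by at most $C\sqrt\mu\,\|u\|\le C\sqrt y$.

For $C'$ large, the function is thus strictly larger at $\phi_k^*+u$ than at $\phi_k^*$ whenever $Q_J(u)=y$. Convexity gives $Q_J(\bar\phi_k-\phi_k^*)<y$, and (8) yields

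$$\mathbb P\big[\Omega\cap\{Q_{I_k^*}(\bar\phi_k-\phi_k^*)>C(1+z)\}\big]\le e^{-z}.\tag{15}$$

*Step 5: the number of change-points.* Let $\Omega_n$ be the part of $\Omega$ on which the bound in (15) holds for every $k$ with $z=2\log n$. Then $\mathbb P[\Omega_n]\ge1-3/n$.

On $\Omega_n$, inequality (8) shows that the $\bar\phi_k$ satisfy (11), and hence also (14). In particular, $\bar\phi_k\ne\bar\phi_{k+1}$ for all $k$. So $|\hat{\mathcal A}_n|=K^*$, $\hat t_k=\tilde t_k$ and $\hat\phi_k=\bar\phi_k$. The two theorems now follow from (13) and (15). ∎
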